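# Sharp Thresholds for $p$-Spectral Clustering in the Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $p$-spectral clustering the Fiedler vector is replaced by the second eigenvector of the graph $p$-Laplacian, which minimizes a nonconvex relaxation of the Cheeger cut. We ask whether this eigenvector finds the true clusters and whether it can be computed. We answer both questions in the two-community stochastic block model with logarithmic degrees, for the unnormalized and the normalized operator. For every $1<p<2$ the second eigenvector is unique, has an explicit entrywise approximation, and recovers the communities exactly down to the information-theoretic threshold. There is also a second, strictly higher threshold. Above it the nonlinear spectrum has a gap, and below it there are nearly optimal local minima that misclassify vertices. Continuation in $p$ avoids these minima and computes the second eigenvector in polynomially many steps. The Cheeger cut itself ($p=1$) recovers the communities only above the higher threshold.

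## 1 Introduction

Many clustering methods look for a balanced cut of a graph. Such cuts are NP-hard to optimize, so they are usually relaxed to an eigenvalue problem for the graph Laplacian. Bühler and Hein [7] proposed using the graph $p$-Laplacian with $1<p<2$ instead. This relaxation becomes exact for the Cheeger cut as $p\to1$, and it led to the total variation methods for clustering [13, 18]. The eigenvalue problem is now nonlinear. Its second eigenvector is the global minimizer of a nonconvex quotient, matrix perturbation theory does not apply, and the available algorithms may stop at a different eigenvector.

The standard test for a clustering method is the stochastic block model. Each of $n$ vertices receives an independent uniform label $z_i\in\{\pm1\}$. Given the labels, edges appear independently, with
$$
\mathbb P(A_{ij}=1)=\begin{cases}\alpha\log n/n,& z_i=z_j,\\ \beta\log n/n,& z_i\ne z_j,\end{cases}\qquad i\neq j .
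$$
Throughout, $\alpha>\beta>0$ are constants with $\alpha+\beta>2$, so that we are above the connectivity threshold. Exact recovery of the partition, or strong consistency, is possible when
$$
\sqrt\alpha-\sqrt\beta>\sqrt2 \tag{IT}
$$
and impossible when the inequality is strictly reversed [1, 2, 16].

We study three questions. For which $(\alpha,\beta,p)$ is $p$-spectral clustering strongly consistent? When does it have spurious local minima near the optimum? Can its second eigenvector be computed efficiently?

### 1.1 Related work and our contributions

The variational theory of the graph $p$-Laplacian and its Cheeger inequalities were developed in [4, 7, 19]. These results bound the value of a cut on an arbitrary graph. They do not say which vertices the cut contains. Consistency of Cheeger cuts is known for random geometric graphs [11], and Druţu and Mackay [10] estimated the first nonzero eigenvalue of Erdős–Rényi graphs for $p\ge2$.

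On the algorithmic side, [7] lowers $p$ gradually from $2$, and [13] uses a nonlinear inverse power method. Neither is guaranteed to reach the second eigenvector. Local minima at $p=1$ are studied in [6].

In the block model, the threshold (IT) is attained by semidefinite programming [5, 12] and by the second eigenvector of the adjacency matrix [3]. The work closest to ours is that of Deng, Ling and Strohmer [9], who proved that both Laplacians attain it when $p=2$. See also [15] for entrywise bounds on Laplacian eigenvectors. To our knowledge, no recovery guarantee in this model was known for any $1<p<2$.

We prove the following.

- Every $1<p<2$ attains (IT), and we identify each entry of the second eigenvector up to $o(1)$.
- We find the sharp threshold for spurious eigenvectors at the bottom of the spectrum.
- We show that a continuation method computes the second eigenvector in the whole region (IT).
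- We find the exact recovery threshold of the Cheeger cut, which is strictly worse than (IT).
- We find the exponent above which the unnormalized eigenvector localizes.

Our proofs use the leave-one-out method [3, 9, 21]. As in [9], we keep the degrees exact and apply concentration only off the diagonal. The main new step is a nonlinear substitute for the spectral gap (Lemma 5.4), which we propagate from $p=2$ to smaller exponents.

### 1.2 Organization of the paper

Section 2 defines the method and collects basic tools. Section 3 states the results and outlines the main argument. Section 4 evaluates the thresholds in examples. Section 5 contains the proofs.

### 1.3 Notation

We write $\ell=\log n$, $s=p-1$, and
$$
\phi(t)=|t|^{s}\operatorname{sgn}(t),\qquad \psi(t)=\min\{t^2,|t|^p\},\qquad \Psi(h)=\sum_i\psi(h_i).
$$
The graph is $G$, its edge set is $E$, its degrees are $d_i$, and $\bar d=(\alpha+\beta)\ell/2$. The graph with vertex $k$ deleted is $G-k$. For matrices, $\|\cdot\|$ is the spectral norm. "With high probability" means with probability $1-o(1)$.

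We fix $p_0\in(1,2)$. Unless stated otherwise, positive constants $c,C$ depend only on $\alpha,\beta,p_0$. All $o(\cdot)$ bounds are deterministic and uniform over vertices and over $p\in[p_0,2]$. In statements about one fixed $p$, they and the constants may depend on $p$.

## 2 Preliminaries

### 2.1 The $p$-Laplacian and $p$-spectral clustering

Give vertex $i$ the mass $m_i=1$ in the *unnormalized* case and $m_i=d_i/\bar d$ in the *normalized* case. The factor $\bar d$ only rescales eigenvalues. Our statements cover both cases unless one is named. For $p>1$ define
$$
\mathcal E_p(f)=\sum_{\{i,j\}\in E}|f_i-f_j|^p,\quad N_p(f)=\sum_i m_i|f_i|^p,\quad V_p(f)=\min_{t\in\mathbb R}N_p(f-t\mathbf 1),\quad R_p=\frac{\mathcal E_p}{V_p}.
$$
We drop the subscript when $p$ is clear. Shifting and positive scaling preserve $R_p$. They take each nonconstant vector to a unique point, its *standardization*, in the compact set
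$$
\mathcal S_p=\Big\{f:\ \sum_i m_i\phi(f_i)=0,\ N_p(f)=n\Big\}.
$$

A nonzero vector $f$ is an *eigenvector* with eigenvalue $\lambda$ if
$$
\sum_{j\sim i}\phi(f_i-f_j)=\lambda m_i\phi(f_i)\quad\text{for all }i. \tag{2.1}
$$
If $\lambda\ne0$, testing (2.1) against $\mathbf 1$ and $f$ shows that a multiple of $f$ lies in $\mathcal S_p$ and that $\lambda=R_p(f)$.

For $g\in\mathcal S_p$ define the residual
$$
r_i(g)=\sum_{j\sim i}\phi(g_i-g_j)-R_p(g)\,m_i\phi(g_i).
$$
When $1<p\le2$, every vector $v$ satisfies
$$
\mathcal E(g+v)-R(g)V(g+v)\le p\langle r(g),v\rangle+2d_{\max}\|v\|_p^p. \tag{2.2}
$$
Indeed, convexity and $\nabla N(g)\perp\mathbf 1$ give $V(g+v)\ge n+\langle\nabla N(g),v\rangle$. For the energy, use $|u+t|^p\le|u|^p+p\phi(u)t+2^{2-p}|t|^p$ and $\mathcal E(v)\le2^{p-1}d_{\max}\|v\|_p^p$.

By (2.2), every local minimizer of $R_p$ in $\mathcal S_p$ is an eigenvector. A global minimizer $f^{(p)}\in\mathcal S_p$ is called a *second eigenvector* [4, 7], and we write $\lambda^{(p)}=\min R_p$. The vector $f^{(2)}$ is the Fiedler vector.

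> **Algorithm 1** ($p$-spectral clustering)
> 1. Find a second eigenvector $f^{(p)}$.
> 2. Split the vertices according to the signs of its entries.

For the first step we use the continuation strategy of [7], with an inner iteration based on (2.2).

> **Algorithm 2** (Continuation with tolerance $\delta$)
> 1. Set $g=f^{(2)}$ and $T=\lceil n\ell\rceil$.
> 2. For $k=1,\dots,T$, use the exponent $q=2-k(2-p)/T$ in $\phi$, $r$ and the standardization:
>    - Standardize $g$.
>    - While $\|r(g)\|_\infty>\delta$, set $v_i=-\phi^{-1}\big(r_i(g)/(2d_{\max})\big)$ and replace $g$ by the standardization of $g+v$.
> 3. Return $g$.

The case $p=1$ corresponds to a *Cheeger cut*: a partition $\{S,S^c\}$ minimizing $\operatorname{cut}(S)/\min\{m(S),m(S^c)\}$, where $m(S)=\sum_{i\in S}m_i$.

### 2.2 Degrees in the block model

Let $a_i$ and $b_i$ be the numbers of neighbors of $i$ inside and outside its community. The *profile* of $i$ is $\pi_i=(a_i,b_i)/\ell$, and its typical value is $\bar\pi=(\alpha/2,\beta/2)$. For $x,y\ge0$ put
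$$
H_\mu(x)=x\log(x/\mu)-x+\mu,\qquad I(x,y)=H_{\alpha/2}(x)+H_{\beta/2}(y),\qquad \mathcal R=\{I\le1\}.
$$
The set $\mathcal R$ is compact and convex. Let $\gamma=\min_{\mathcal R}(x+y)$. Since $\min_{x+y=t}I=H_{(\alpha+\beta)/2}(t)$, the number $\gamma$ is the smaller root of $H_{(\alpha+\beta)/2}=1$, and it is positive. Finally, let
$$
A^*=\frac{\ell}{2n}\big((\alpha+\beta)\mathbf 1\mathbf 1^\top+(\alpha-\beta)zz^\top\big).
$$

**Lemma 2.1.** *For each positive sequence $\delta_n\to0$ there is $\delta_n'\to0$ with the following property. Let the vertex set $X$ be determined by $z$ and $G-k$. For large $n$, the probability that $|X|\le\delta_nn$ and $k$ has more than $\delta'_n\ell$ neighbors in $X$ is at most $n^{-10}$.*

**Lemma 2.2.** *With high probability the following hold.*

- **(G1)** *$|\sum_iz_i|\le n^{2/3}$ and $\|A-A^*\|\le C\sqrt\ell$.*
- **(G2)** *Every profile is within $o(1)$ of $\mathcal R$. Every point of $\mathcal R$ is within $o(1)$ of a profile from each community.*
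- **(G3)** *There is a set $B_0$ of size $o(n)$ such that $\pi_i=\bar\pi+o(1)$ for $i\notin B_0$, and every vertex has $o(\ell)$ neighbors in $B_0$.*

The second assertion of the next lemma is [9, Lemma 3.4].

**Lemma 2.3.** *Under* (IT), *we have $x>y$ on $\mathcal R$, and $\gamma>\beta$.*

### 2.3 Two inequalities

Part (i) below is a theorem of Schoenberg [17]. Part (ii) is the known bound for the complete graph [4]. We include a proof by interpolation, in the manner of [20].

**Lemma 2.4.** *Let $1<p\le2$ and $v\in\mathbb R^n$.*

1. *The matrix $K(v)_{ij}=|v_i|^p+|v_j|^p-|v_i-v_j|^p$ is positive semidefinite.*
2. *$\sum_{i<j}|v_i-v_j|^p\ge2^{p-2}\,n\min_t\|v-t\mathbf 1\|_p^p$.*

## 3 Main results

The label vector has $R_p(z)=\lambda_*+o(\ell)$, where
$$
\lambda_*=2^{p-2}\beta\,\ell .
$$
We first decide when the second eigenvector is close to $z$ on average. We then describe its individual entries, and finally turn to the other eigenvectors.

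### 3.1 Weak consistency and localization

**Theorem 3.1.** *Fix $1<p\le2$. The following hold with high probability.*

1. *In the normalized case, and in the unnormalized case with $2^{p-2}\beta<\gamma$, we have $\lambda^{(p)}=\lambda_*+o(\ell)$. Every second eigenvector satisfies $\min_\pm\|f\mp z\|_p^p=o(n)$, so Algorithm 1 misclassifies $o(n)$ vertices.*
2. *In the unnormalized case with $2^{p-2}\beta>\gamma$, we have $\lambda^{(p)}=(\gamma+o(1))\ell$. Every second eigenvector is localized: $\sum_{i\notin B_0}|f_i|^p=o(\|f\|_p^p)$.*

When $\beta/2<\gamma<\beta$, the unnormalized Fiedler vector is therefore localized, and lowering $p$ below $2+\log_2(\gamma/\beta)$ removes the localization.

### 3.2 Strong consistency

For a profile $\pi=(x,y)$ let
$$
\nu(\pi)=\frac\beta2\ \ \text{(unnormalized)},\qquad \nu(\pi)=\frac{\beta(x+y)}{\alpha+\beta}\ \ \text{(normalized)}.
$$
Then $\lambda_*m_i=2^s\nu(\pi_i)\ell$. Suppose the neighbors of $i$ are held at their labels and $f_i=z_it$. The terms of $\mathcal E-\lambda_*N$ that involve $i$ add up to $\ell W_{\pi_i}(t)$, where
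$$
W_\pi(t)=x|t-1|^p+y|t+1|^p-2^s\nu|t|^p. \tag{3.1}
$$
Under (IT), and for $\pi$ near $\mathcal R$, this function has exactly one positive critical point $\tau_p(\pi)$ (Lemma 5.2). Our approximation is
$$
\tilde f^{(p)}_i=z_i\,\tau_p(\pi_i).
$$
For $p=2$ it equals $(Az)_i/(d_i-\lambda_*m_i)$, the approximation used in [9].

**Theorem 3.2.** *Assume* (IT). *With high probability, simultaneously for all $p\in[p_0,2]$, the second eigenvector is unique up to sign. With the appropriate sign,*
$$
\|f^{(p)}-\tilde f^{(p)}\|_\infty=o(1)\qquad\text{and}\qquad\min_iz_if^{(p)}_i\ge c .
$$
*In particular, Algorithm 1 recovers the communities exactly.*

The proof connects the entrywise estimate with the following growth property of a second eigenvector $f$:
$$
\mathcal E(g)-\lambda^{(p)}n\ \ge\ c_0\,\ell\,\Psi(g-f)\qquad\text{for all }g\in\mathcal S_p\text{ with }\|g-z\|_p^p\le\eta_0n. \tag{3.2}
$$
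Here $c_0,\eta_0>0$ are constants. We prove two implications.

1. If $\|f-\tilde f\|_\infty$ is below a small constant, then (3.2) holds. To show this we bound the left side below by a sum of one-vertex terms.
2. If (3.2) holds, then $\|f-\tilde f\|_\infty=o(1)$. The reason is that (3.2) makes $f$ stable under the deletion of a vertex.

At $p=2$, property (3.2) follows from the ordinary spectral gap. We then lower $p$ in small steps. The second implication resets the error at each step, so errors do not accumulate.

### 3.3 Spurious eigenvectors and computation

For $p<2$ the function $W_\pi$ can have a second local minimum on the negative axis. This produces another threshold. For $1\le p<2$ let $\kappa=1/(2-p)$ and
$$
J_p=\min\big\{I(x,y):\ x^\kappa\le y^\kappa+\nu(x,y)^\kappa\big\}. \tag{3.3}
$$

**Theorem 3.3.** *Assume* (IT) *and fix $1<p<2$. There is $c_1>0$ such that the following hold with high probability.*

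1. *If $J_p>1$, then $\pm f^{(p)}$ are the only eigenvectors in $\mathcal S_p$ with eigenvalue at most $\lambda_*+c_1\ell$.*
2. *If $J_p<1$, then $R_p$ has a local minimizer $g\in\mathcal S_p$ with $\lambda^{(p)}<R_p(g)\le\lambda^{(p)}+C\ell/n$ whose signs do not give the planted partition.*

The Fiedler vector has $R_p(f^{(2)})=\lambda_*+o(\ell)$. So when $J_p>1$, any method that starts there, never increases $R_p$, and converges to an eigenvector in $\mathcal S_p$ finds the second eigenvector. Continuation succeeds on both sides of this threshold.

**Theorem 3.4.** *Assume* (IT) *and fix $1<p<2$. With high probability, for every $0<\delta\le n^{-2}$, Algorithm 2 stops after at most $Cn\ell(\ell/\delta)^{p/(p-1)}$ updates. It returns $g$ with $\min_\pm\|g\mp f^{(p)}\|_2\le\sqrt n\,\delta$.*

This bound is polynomial in $n$ and $1/\delta$. We have not optimized it.

### 3.4 The exponents $p=1$ and $p>2$

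**Theorem 3.5.** *If $J_1>1$, then with high probability the planted partition is the unique Cheeger cut. If $J_1<1$, then with high probability it is not a Cheeger cut.*

The failure comes from the small random difference between the masses of the two communities. The Cheeger ratio rewards correcting that difference to first order. For fixed $p>1$ the difference has no effect on the threshold.

**Proposition 3.6.** *Fix $p>2$. With high probability $\lambda^{(p)}\le\lambda_*-c\ell$, and every second eigenvector satisfies $\min_\pm\|f\mp z\|_p^p\ge cn$.*

Thus the approximations in Theorems 3.1 and 3.2 do not extend beyond $p=2$. We do not determine when the signs are correct for $p>2$, and we do not treat equality in any of the thresholds.

## 4 Examples

The minimum of $I$ over $\{x\le y\}$ is $(\sqrt\alpha-\sqrt\beta)^2/2$, attained at $x=y=\sqrt{\alpha\beta}/2$. This point is interior to the constraint set in (3.3), and that set shrinks as $p$ grows. Hence
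$$
J_1\le J_p<\tfrac12(\sqrt\alpha-\sqrt\beta)^2\qquad(1\le p<2).
$$
All three quantities are homogeneous of degree one in $(\alpha,\beta)$. The second threshold is therefore strictly above (IT) for every ratio $\alpha/\beta$.

Moreover, $J_p=0$ exactly when $\bar\pi$ is feasible in (3.3), that is, when $\alpha\le2^{2-p}\beta$. In particular, if $\alpha\le2\beta$, the Cheeger cut fails however large $\sqrt\alpha-\sqrt\beta$ is.

In the unnormalized case with $\alpha>2\beta$, a Lagrange multiplier gives
$$
J_1=\tfrac\beta2\,(u^2-u-\log u),\qquad\text{where }u>1\text{ solves }u^2+u=\alpha/\beta .
$$
The following values are for the unnormalized operator.

| $(\alpha,\beta)$ | $(\sqrt\alpha-\sqrt\beta)^2/2$ | Other quantity | Conclusion |
|---|---|---|---|
| $(12,2)$ | $2.10$ | $J_1\approx1.31$ | Every $1\le p\le2$ recovers exactly. |
| $(6,1)$ | $1.05$ | $J_1\approx0.65$ | Every $1<p\le2$ recovers exactly, but $p=1$ does not. |
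| $(21,19)$ | $0.03$ | $\gamma\approx14.02$ | The eigenvector is weakly consistent below $p\approx1.56$ and localized from there up to $p=2$. |

## 5 Proofs

### 5.1 Proofs for Section 2

**Proof of Lemma 2.1.** Condition on $z$ and $G-k$, and suppose $|X|\le\delta_nn$. The number of neighbors of $k$ in $X$ is a sum of independent Bernoulli variables with total mean at most $\alpha\delta_n\ell$. By the Chernoff bound it exceeds $\delta'_n\ell$ with probability at most $(e\alpha\delta_n/\delta'_n)^{\delta'_n\ell}$. Take $\delta_n'=(\log(1/\delta_n))^{-1/2}$. ∎

**Proof of Lemma 2.2.** The bound on $\sum z_i$ follows from Chebyshev's inequality. Condition on labels that satisfy it. By [14, Theorem 5.2], a graph with independent edges of probability at most $\alpha\ell/n$ has $\|A-\mathbb EA\|\le C\sqrt\ell$ with high probability. Since $A^*-\mathbb EA$ is diagonal with entries $\alpha\ell/n$, (G1) follows.

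For (G2), observe that
$$
\ell^{-1}\log\mathbb E\,e^{\theta_1a_i+\theta_2b_i}\to\tfrac\alpha2(e^{\theta_1}-1)+\tfrac\beta2(e^{\theta_2}-1).
$$
The limit is finite and smooth. The Gärtner–Ellis theorem [8, Theorem 2.3.6] thus gives $\mathbb P(\pi_i\in F)\le n^{-\inf_FI+o(1)}$ for closed $F$, and the matching lower bound for open $F$. A union bound proves the first half of (G2).

For the second half, choose $\lfloor n/\ell^2\rfloor$ test vertices in a community and count only their edges to the remaining vertices. These modified profiles are independent and satisfy the same large deviation bounds. So, with high probability, they visit any fixed open set that meets $\{I<1\}$. By Lemma 2.1 they differ from the true profiles by $o(1)$. Since $\mathcal R$ is the compact closure of $\{I<1\}$, a finite covering finishes the argument.

For (G3), Chebyshev's and Markov's inequalities show that, with high probability, at most $n\ell^{-1/4}$ profiles are farther than $\ell^{-1/4}$ from $\bar\pi$. Let $B_0$ consist of the vertices for which this distance exceeds $3\ell^{-1/4}$. Let $X_k$ consist of those for which it exceeds $2\ell^{-1/4}$ in $G-k$. Then $B_0\setminus\{k\}\subset X_k$ and $|X_k|\le n\ell^{-1/4}$. Apply Lemma 2.1 for each $k$. ∎

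**Proof of Lemma 2.3.** The first claim holds because $\min_{x\le y}I=(\sqrt\alpha-\sqrt\beta)^2/2>1$. With $t=\sqrt{\alpha/\beta}$,
$$
H_{(\alpha+\beta)/2}(\beta)-\tfrac12(\sqrt\alpha-\sqrt\beta)^2=\beta\Big(t-1-\log\frac{1+t^2}2\Big).
$$
The right side vanishes at $t=1$ and increases with $t$. So $H_{(\alpha+\beta)/2}(\beta)>1$, which means $\gamma>\beta$. ∎

**Proof of Lemma 2.4(ii).** Shift $v$ so that $\sum\phi(v_i)=0$. Let $Z,Z'$ be independent uniformly chosen entries of $v$. The linear map $F\mapsto F(Z)-F(Z')$ has norm at most $\sqrt2$ on $L^2$ and at most $2$ on $L^\infty$. By the Riesz–Thorin theorem its norm on $L^{p/s}$ is at most $2^{1/p}$. Hölder's inequality gives
$$
2\|Z\|_{L^p}^p=\mathbb E\,(Z-Z')(\phi(Z)-\phi(Z'))\le2^{1/p}\|Z-Z'\|_{L^p}\|Z\|_{L^p}^{s}.
$$
Hence $\mathbb E|Z-Z'|^p\ge2^{p-1}\mathbb E|Z|^p$, which is the claim. ∎

From now on we assume (G1)–(G3) and take $n$ large. Then $c\ell\le d_i\le C\ell$ and $c\le m_i\le C$ for all $i$, and $m_i=1+o(1)$ for $i\notin B_0$.

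### 5.2 Proofs for Section 3.1

We will often use the following fact. If $\|u-z\|_p^p=o(n)$, then
$$
R(u)=\lambda_*+o(\ell),\quad\text{and the standardization of $u$ is }\sigma(u-t\mathbf 1)\text{ with }\sigma=1+o(1),\ t=o(1). \tag{5.1}
$$
Indeed, $\phi$ is $s$-Hölder, so for bounded $t$,
$$
\frac1n\sum_i m_i\phi(u_i-t)=\frac{\phi(1-t)-\phi(1+t)}2+o(1).
$$
This gives $t=o(1)$, and then $V(u)=n+o(n)$. Also $\mathcal E(z)=2^{p-1}\sum_ib_i=\lambda_*n+o(n\ell)$, and $\mathcal E^{1/p}$ is a seminorm with $\mathcal E(v)\le C\ell\|v\|_p^p$.

**Lemma 5.1.** *For $g\in\mathcal S_p$, let $g'$ be $g$ with its entries on $B_0$ set to zero. Let $\bar g$ be obtained by averaging $g'$ over each community. Then*
$$
\mathcal E(g)\ge\sum_{i\in B_0}d_i|g_i|^p+\lambda_*\sum_{i\notin B_0}m_i|g_i|^p+c\ell\|g'-\bar g\|_p^p-o(n\ell). \tag{5.2}
$$
*Suppose in addition that*
$$
d_i-\lambda_*m_i\ge c\ell\quad\text{for all }i. \tag{5.3}
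$$
*Then $\lambda^{(p)}=\lambda_*+o(\ell)$. Moreover, for each $\eta>0$ there is $\varepsilon>0$ such that $R(g)\le\lambda_*+\varepsilon\ell$ implies $\min_\pm\|g\mp z\|_p^p\le\eta n$. The same conclusions hold for every graph $G-k$.*

**Proof.** We have $\mathcal E(g)=\sum_id_i|g_i|^p-\frac12\langle A,K(g)\rangle$. Since $K(g)$ is positive semidefinite,
$$
|\langle A-A^*,K(g)\rangle|\le\|A-A^*\|\operatorname{tr}K(g)=O(n\sqrt\ell),\qquad |K(g)_{ij}|\le2|g_ig_j|^{p/2}.
$$
The matrix $K(g')$ is $K(g)$ with the rows and columns in $B_0$ set to zero. By Cauchy–Schwarz, $|\langle A^*,K(g)-K(g')\rangle|\le C\ell\sqrt{n|B_0|}=o(n\ell)$. Outside $B_0$, the degrees agree with the row sums of $A^*$ up to $o(\ell)$. Therefore
$$
\mathcal E(g)=\sum_{i\in B_0}d_i|g_i|^p+\frac{\beta\ell}n\sum_{i<j}|g'_i-g'_j|^p+\frac{(\alpha-\beta)\ell}n\sum_{i<j,\ z_i=z_j}|g'_i-g'_j|^p+o(n\ell).
$$
By Jensen's inequality the third term is at least $c\ell\|g'-\bar g\|_p^p$. By Lemma 2.4(ii) the second is at least $\lambda_*\|g'-t\mathbf 1\|_p^p$ for the optimal $t$, which is bounded. Hölder's inequality and $\sum m_i\phi(g_i)=0$ give $\sum\phi(g_i')=o(n)$. By convexity,
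$$
\|g'-t\mathbf 1\|_p^p\ge\|g'\|_p^p-pt\sum_i\phi(g_i')=\sum_{i\notin B_0}m_i|g_i|^p-o(n).
$$
This proves (5.2).

Under (5.3), inequality (5.2) gives
$$
\mathcal E(g)-\lambda_*n\ge c\ell\|g-\bar g\|_p^p-o(n\ell).
$$
Together with (5.1) for $u=z$, this determines $\lambda^{(p)}$. If $R(g)\le\lambda_*+\varepsilon\ell$, then $\|g-\bar g\|_p^p\le(C\varepsilon+o(1))n$. Let $t_\pm$ be the two values of $\bar g$, which are bounded. The constraints defining $\mathcal S_p$ force $\phi(t_+)+\phi(t_-)$ and $|t_+|^p+|t_-|^p-2$ to be as small as we wish, for small $\varepsilon$ and large $n$. So $(t_+,t_-)$ is as close as we wish to $\pm(1,-1)$.

We used only (G1), (5.3), the degree bounds, and the profiles outside $B_0$. These are unaffected, to the stated precision, by deleting one vertex. ∎

**Proof of Theorem 3.1.** In the normalized case, $d_i-\lambda_*m_i=d_i\big(1-2^{s}\beta/(\alpha+\beta)\big)\ge c\ell$. In the unnormalized case, $d_{\min}=(\gamma+o(1))\ell$ by (G2). So (5.3) holds in part (i), and Lemma 5.1 applies.

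For part (ii), the indicator of one vertex has $V=(1+(n-1)^{-1/s})^{-s}=1-o(1)$. Hence $\lambda^{(p)}\le(\gamma+o(1))\ell$. On the other hand, (5.2) gives
$$
\lambda^{(p)}n\ge\gamma n\ell+(\lambda_*-\gamma\ell)\sum_{i\notin B_0}|f_i|^p-o(n\ell).
$$
Both claims follow. ∎

### 5.3 Proofs for Section 3.2

Assume (IT). By Lemma 2.3, the set $\mathcal R$ has a compact neighborhood $\mathcal P$ in $[0,\infty)^2$ on which
$$
x>y\qquad\text{and}\qquad x+y>2\nu>0 .
$$
All profiles lie in $\mathcal P$, and (5.3) holds for all $p\in[p_0,2]$.

#### One vertex

**Lemma 5.2.** *Let $\pi=(x,y)\in\mathcal P$ and $W=W_\pi$.*

1. *There is $\tau=\tau_p(\pi)>0$ such that $W'<0$ on $[0,\tau)$ and $W'>0$ on $(\tau,\infty)$. It is the unique global minimizer of $W$. It is continuous in $(p,\pi)$, and $\tau_p(\bar\pi)=1$.*
2. *Let $p<2$. If $x^\kappa>y^\kappa+\nu^\kappa$, then $W'<0$ on $(-\infty,0]$. If $x^\kappa<y^\kappa+\nu^\kappa$, there are $t_1<t_2<t_3<0$ with $W(t_2)<\min\{W(t_1),W(t_3)\}$.*

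**Proof.** (i) For $t>0$ we have $W'(t)=pt^sF(1/t)$, where
$$
F(w)=x\phi(1-w)+y(1+w)^s-2^s\nu .
$$
Here $F(0)>0$. Since $s\le1$ and $|1-w|\le1+w$, we have $F'(w)\le-s(x-y)(1+w)^{s-1}$ for $w\ne1$. So $F$ decreases strictly to $-\infty$, and its unique zero is continuous in the parameters. At $\bar\pi$ we have $y=\nu$, so $F(1)=0$. Finally, $W'(0)=p(y-x)<0$, and for $t>0$,
$$
W(-t)-W(t)=(x-y)\big((1+t)^p-|1-t|^p\big)>0 .
$$

(ii) For $t\ge0$ put $\theta=2t/(1+t)\in[0,2)$. Then
$$
W'(-t)=p(1+t)^s\big(U(\theta)-x\big),\qquad U(\theta)=y\phi(1-\theta)+\nu\theta^s .
$$
By Hölder's inequality and its equality case, $\max_{[0,1]}U=(y^\kappa+\nu^\kappa)^{1/\kappa}$. On $(1,2]$, the derivative $U'$ has the sign of the nondecreasing function $\nu-y(\theta/(\theta-1))^{1-s}$. So the maximum of $U$ on $[1,2]$ is at an endpoint, and $U(2)=2^s\nu-y<x$. This proves the first claim.

In the second case, $W'(t_3)>0$ for some $t_3<0$, while $W(t)\to\infty$ as $t\to-\infty$. This gives $t_2$ and $t_1$. ∎

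By compactness, $c\le\tau\le C$.

We next introduce two second-order differences of $|\cdot|^p$:
$$
D^0(u;t)=|u+t|^p-|u|^p-p\phi(u)t,\qquad D^1(u;t)=pt\big(\phi(u+t)-\phi(u)\big).
$$
With $\rho(u)=ps|u|^{p-2}$, both have the form
$$
D(u;t)=t^2\int_0^1\omega(v)\,\rho(u+vt)\,dv,
$$
where $\omega(v)=1-v$ for $D^0$ and $\omega(v)=1$ for $D^1$. A statement without a superscript applies to both.

To remove the singularity of $\rho$, fix $0<\zeta\le1$. Define $D_\zeta$ by the same integral with $\rho_\zeta(u)=\rho(\max\{|u|,\zeta\})$ in place of $\rho$. Then $0\le D-D_\zeta\le4\zeta^s|t|$. Put
$$
Q_\pi(t)=xD_\zeta(\tau-1;t)+yD_\zeta(\tau+1;t)-2^s\nu D(\tau;t).
$$
Since $W'(\tau)=0$,
$$
Q^0_\pi(t)=W(\tau+t)-W(\tau)+O(\zeta^s|t|),\qquad Q^1_\pi(t)=tW'(\tau+t)+O(\zeta^s|t|). \tag{5.4}
$$

**Lemma 5.3.** *There are $c_2,\zeta_0>0$ such that, for $\zeta\le\zeta_0$ and $\pi\in\mathcal P$,*
$$
Q^0_\pi(t)\ge c_2\psi(t)\ \text{ for all }t,\qquad Q^1_\pi(t)\ge c_2\psi(t)\ \text{ for }t\ge-\tau-c_2 .
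$$
*If $p<2$ is fixed, $J_p>1$, and $\mathcal P$ is small enough, the second bound holds for all $t$.*

**Proof.** For $|t|<\tau$ we have $Q_\pi(t)=t^2\int_0^1\omega(v)\Lambda(\tau+vt)\,dv$, where
$$
\Lambda(u)=x\rho_\zeta(u-1)+y\rho(u+1)-2^s\nu\rho(u).
$$
For $u>0$, the identity $u\rho(u)=ps\phi(u)$ gives
$$
u\Lambda(u)-sW'(u)=x\rho_\zeta(u-1)-y\rho(u+1)+O(\zeta^s)\ge(x-y)\rho(u+1)-C\zeta^s .
$$
The function $W'$ is uniformly small near $\tau$. So there is a constant $t_0>0$ such that $\Lambda\ge c$ on $[\tau-t_0,\tau+t_0]$ for all small $\zeta$. This proves both bounds for $|t|\le t_0$.

For $|t|\ge t_0$, divide the main terms in (5.4) by $\psi(t)$. By Lemma 5.2(i) the quotients are positive in the stated ranges, provided $c_2$ is so small that $W'<0$ on $[-c_2,0]$. They are continuous in $(p,\pi,t)$. As $|t|\to\infty$ they converge uniformly to $x+y-2^s\nu$ and $p(x+y-2^s\nu)$. By compactness they are bounded below by a positive constant, which absorbs the errors in (5.4) when $\zeta_0$ is small.

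If $J_p>1$, we may take $\mathcal P\subset\{x^\kappa>y^\kappa+\nu^\kappa\}$. Lemma 5.2(ii) then extends the argument to all $t$. ∎

#### Decoupling the vertices

For vectors $f,h$ and a number $\lambda$, write
$$
\mathcal D(f,h,\lambda)=\sum_{\{i,j\}\in E}D(f_i-f_j;h_i-h_j)-\lambda\sum_im_iD(f_i;h_i).
$$

**Lemma 5.4.** *For every $\zeta\in(0,\zeta_0]$ and $\varepsilon>0$ there is $\eta\in(0,1)$ with the following property. Suppose $f,g\in\mathcal S_p$ and*
$$
\|f-\tilde f\|_\infty\le\eta,\qquad\|g-z\|_p^p\le\eta n,\qquad|\lambda-\lambda_*|\le\eta\ell .
$$
*Then $h=g-f$ satisfies*
$$
\mathcal D(f,h,\lambda)\ge\ell\sum_i\big(Q_{\pi_i}(z_ih_i)-\varepsilon\psi(h_i)\big).
$$

**Proof.** Constants in this proof may depend on $\zeta$, but not on $\eta$. For small $\eta$ we have $c\le z_if_i\le C$ for all $i$, and $|f_i-z_i|\le2\eta$ for $i\notin B_0$. Put
$$
w_i=\sqrt{\psi(h_i)},\qquad\xi=\eta^{1/4},\qquad B=B_0\cup\{i:|h_i|>\xi\}.
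$$
Then $\|w\|_2^2\le\|h\|_p^p\le C\eta n$ and $|B|\le C\xi^2n$.

*Step 1: scalar estimates.* For bounded $u,u'$,
$$
|\partial_tD_\zeta(u;t)|\le C\min\{|t|,|t|^s\},\qquad|D_\zeta(u;t)-D_\zeta(u';t)|\le C|u-u'|\psi(t). \tag{5.5}
$$
The first bound follows from $\rho_\zeta(u+v)\le C\min\{1,|v|^{s-1}\}$, and it implies $D_\zeta\le C\psi$. The second then follows from $\rho_\zeta(u+v)\le(1+|u-u'|/\zeta)\rho_\zeta(u'+v)$.

For $u,u'\in[c,C]$ we also have
$$
D(u;t)\le C\psi(t),\qquad|D(u;t)-D(u';t)|\le C|u-u'|^s\psi(t). \tag{5.6}
$$
Here we use the smoothness of $\rho$ when $|t|\le c/2$, and the Hölder continuity of $\phi$ otherwise.

Replace $D$ by the smaller $D_\zeta$ on each edge, and define $\Gamma_{ij}$ by
$$
D_\zeta(f_i-f_j;h_i-h_j)=D_\zeta(f_i-f_j;h_i)+D_\zeta(f_j-f_i;h_j)-\Gamma_{ij}.
$$
Note that $D$ and $D_\zeta$ are unchanged when both arguments change sign.

*Step 2: diagonal terms.* All but $o(\ell)$ neighbors of a vertex lie outside $B_0$. So (5.5) and (5.6) give, for every $i$,
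$$
\sum_{j\sim i}D_\zeta(f_i-f_j;h_i)-\lambda m_iD(f_i;h_i)\ge\ell Q_{\pi_i}(z_ih_i)-C\eta^s\ell w_i^2 .
$$
It remains to show that $|\sum_E\Gamma_{ij}|\le C\xi\ell\|w\|_2^2$.

*Step 3: edges meeting $B$.* Suppose $|h_j|\le|h_i|$. The derivative bound in (5.5) gives
$$
|\Gamma_{ij}|\le C|h_j|\min\{|h_i|,|h_i|^s\}\le Cw_iw_j ,
$$
where the last step uses that $\sqrt{\psi(t)}/|t|$ is nonincreasing in $|t|$. By (G1), the edges meeting $B$ contribute at most
$$
C\sum_{i\in B}\sum_jA_{ij}w_iw_j\le C\big(\sqrt\ell+\ell\sqrt{|B|/n}\big)\|w\|_2^2\le C\xi\ell\|w\|_2^2 .
$$

*Step 4: the other edges.* Let $h'$ be $h$ with its entries on $B$ set to zero. The function $\rho_\zeta$ is Lipschitz, so for $i,j\notin B$,
$$
\Gamma_{ij}=2\Big(\int_0^1\omega\Big)\rho_\zeta(z_i-z_j)\,h_ih_j+O\big(\xi(h_i^2+h_j^2)\big).
$$
The coefficient of $h_ih_j$ has the form $\theta_0+\theta_1z_iz_j$ with bounded $\theta_0,\theta_1$. Apply (G1) to the quadratic form of $A$ at the vectors $h'$ and $(z_ih_i')_i$. These edges then contribute at most
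$$
C\xi\ell\|w\|_2^2+\frac{C\ell}n\big(\langle\mathbf 1,h'\rangle^2+\langle z,h'\rangle^2\big).
$$

Since $f,g\in\mathcal S_p$,
$$
\sum_im_i\big(\phi(g_i)-\phi(f_i)\big)=0,\qquad\sum_im_i\big(|g_i|^p-|f_i|^p\big)=0 .
$$
Outside $B$, the summands are $(s+O(\xi))h_i$ and $(pz_i+O(\xi))h_i$ respectively. On $B$, both are $O(w_i+w_i^2)$. Therefore
$$
|\langle\mathbf 1,h'\rangle|+|\langle z,h'\rangle|\le C\big(\xi\sqrt n+\sqrt{|B|}+\|w\|_2\big)\|w\|_2\le C\xi\sqrt n\,\|w\|_2 .
$$
The total error is at most $C(\eta^s+\eta^{1/4})\ell\Psi(h)$, which is at most $\varepsilon\ell\Psi(h)$ for small $\eta$. ∎

If $f\in\mathcal S_p$ is an eigenvector with eigenvalue $\lambda$, then $\mathcal E-\lambda N$ and its gradient vanish at $f$. Hence
$$
\mathcal E(g)-\lambda n=\mathcal D^0(f,g-f,\lambda)\qquad(g\in\mathcal S_p). \tag{5.7}
$$
Take $\zeta=\zeta_0$ and $\varepsilon=c_2/2$ in Lemma 5.4. With Lemmas 5.1 and 5.3, we obtain constants $c_0,\eta_0>0$ such that
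$$
\text{every second eigenvector with }\|f-\tilde f\|_\infty\le\eta_0\text{ satisfies (3.2).} \tag{5.8}
$$

#### Leaving one vertex out

Fix a grid in $[p_0,2]$ that contains both endpoints, has spacing at most $n^{-2}$, and has at most $2n^2$ points. For each grid point $p$ and vertex $k$, choose a second eigenvector $u=u^{p,k}$ of $G-k$, with the sign that brings it closer to $z$. Primes denote quantities computed in $G-k$, with the same $\bar d$. We normalize by $N'(u)=n$, and set $u_k=0$ and $m'_k=0$.

By Lemma 5.1, $\|u-z\|_p^p=o(n)$. So there is $\delta_n\to0$ such that $\{j\ne k:|u_j-z_j|>\delta_n\}$ has at most $\delta_nn$ elements. This set is determined by $z$ and $G-k$. By Lemma 2.1 and a union bound, with high probability, for all $k$ and all grid points,
$$
u_j=z_j+o(1)\quad\text{for all but }o(\ell)\text{ neighbors }j\text{ of }k. \tag{5.9}
$$
We add this to our standing assumptions.

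**Lemma 5.5.** *Let $p$ be a grid point. Let $f$ be a second eigenvector that satisfies $\|f-z\|_p^p=o(n)$ and (3.2). Then $\|f-\tilde f\|_\infty\le\varepsilon_n$, where $\varepsilon_n\to0$ does not depend on $p$.*

**Proof.** Write $\lambda=\lambda^{(p)}$ and $M=\max\{1,\|f\|_\infty\}$. Fix a vertex $k$.

*Step 1: comparison with $G-k$.* We have $m'_j\le m_j$ and $\sum_j(m_j-m_j')\le C$. The optimal shift of $f$ lies in $[-M,M]$, so $V'(f)\ge n-CM^p$. Using $f$ as a test vector in $G-k$ gives
$$
\lambda'\le\lambda+C\ell M^p/n .
$$
If $M^p\ge cn$, this holds simply because $\lambda'\le C\ell$.

Let $g$ be the standardization of $u$ in $G$, and let $h=g-f$. By (5.1), $\|g-z\|_p^p=o(n)$ and $|u_j|^p\le C(M^p+\psi(h_j))$. Since $V(u)\ge V'(u)=n$,
$$
\mathcal E(g)\le\mathcal E(u)=\lambda'n+\sum_{j\sim k}|u_j|^p\le\lambda n+C\ell M^p+C\Psi(h).
$$
Now (3.2) gives $\Psi(h)\le CM^p$. So at most $C\sqrt\ell$ entries of $h$ exceed $\ell^{-1/4}M$ in absolute value. With (5.1) and (5.9), we conclude that for every $k$,
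$$
|f_j-z_j|=o(M)\quad\text{for all but }o(\ell)\text{ neighbors }j\text{ of }k. \tag{5.10}
$$

*Step 2: $M$ is bounded.* Suppose $M\ge2$, and choose $k$ with $|f_k|=M$. All terms on the left of (2.1) at $k$ have the sign of $f_k$ or vanish. By (5.10),
$$
\lambda m_k\ge(d_k-o(\ell))\big(1-1/M-o(1)\big)^s\ge d_k(1-1/M)-o(\ell).
$$
Comparing with (5.3) gives $M\le C$.

*Step 3: changing one entry.* Fix any $k$ and a bounded $t$. Let $\hat f$ be $f$ with its $k$th entry replaced by $z_kt$. Then $\sum m_i\phi(\hat f_i)=O(1)$, and by (5.1) the optimal shift of $\hat f$ is $o(1)$. Convexity gives $0\le N(\hat f)-V(\hat f)=o(1)$. Hence, by (5.10),
$$
\mathcal E(\hat f)-\lambda V(\hat f)=\ell\big(W_{\pi_k}(t)-W_{\pi_k}(z_kf_k)\big)+o(\ell). \tag{5.11}
$$
The left side is nonnegative because $\lambda=\min R$. Take $t=\tau_p(\pi_k)$. Lemma 5.2(i) and compactness give $z_kf_k=\tau_p(\pi_k)+o(1)$. ∎

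**Proof of Theorem 3.2.** We begin at $p=2$. Two vectors of $\mathcal S_2$ that are orthogonal for the masses $m$ cannot both be close to $\pm z$. So Lemma 5.1 gives a gap of at least $c\ell$ between the second and third eigenvalues of the linear problem.

Choose the sign of $f=f^{(2)}$ so that it is close to $z$. If $g\in\mathcal S_2$ is close to $z$, its angle $\theta$ with $f$ in the weighted inner product is acute. Then
$$
\mathcal E(g)-\lambda^{(2)}n\ge c\ell n\sin^2\theta\ge\tfrac12c\ell\,N(g-f).
$$
After decreasing $c_0$ and $\eta_0$ once, (3.2) holds at $p=2$. Lemma 5.5 gives $\|f^{(2)}-\tilde f^{(2)}\|_\infty\le\varepsilon_n$.

Now let $q$ be a grid point at which $f^{(q)}$ satisfies (3.2) and $\|f^{(q)}-\tilde f^{(q)}\|_\infty\le\varepsilon_n$. Let $p\in[p_0,2]$ with $|p-q|\le n^{-2}$, and let $f$ be any second eigenvector for $p$.

Standardized vectors have entries $O(n)$. For $t=O(n)$,
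$$
\big||t|^p-|t|^q\big|\le C\ell n^{-2}(1+|t|^p).
$$
Hence $|R_p-R_q|\le C\ell^2/n^2$ on $\mathcal S_p\cup\mathcal S_q$. Since $R_p(f)\le R_p(f^{(q)})$, we get
$$
R_q(f)\le\lambda^{(q)}+C\ell^2/n^2 .
$$
Let $g$ be the $q$-standardization of $f$. By Lemma 5.1 we may choose the sign of $f$ so that $g$ is close to $z$. Property (3.2) at $q$ then gives $\|g-f^{(q)}\|_\infty=o(1)$.

The vector $f$ is the $p$-standardization of $g$. So (5.1) and the continuity of $\tau$ give
$$
\|f-\tilde f^{(p)}\|_\infty\le\varepsilon_n+o(1)\le\eta_0 .
$$
By (5.8), property (3.2) holds at $p$. If $p$ is the next grid point, Lemma 5.5 restores the bound $\varepsilon_n$.

Induction along the grid proves the entrywise estimate and (3.2) for all $p\in[p_0,2]$. Uniqueness follows from (3.2) and Lemma 5.1. The lower bound on $z_if_i$ follows from $\tau\ge c$. ∎

### 5.4 Proofs for Section 3.3

Write $f=f^{(p)}$ and $\lambda=\lambda^{(p)}$. Let $g\in\mathcal S_p$ satisfy $R(g)\le\lambda_*+c_1\ell$, with its sign chosen by Lemma 5.1, and put $h=g-f$. We claim that, for a small enough constant $c_1$,
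$$
\langle r(g),h\rangle\ge c\ell\,\Psi(h) \tag{5.12}
$$
in each of two cases:

- when $z_ig_i\ge0$ for all $i$, uniformly in $p\in[p_0,2]$;
- when $p<2$ is fixed and $J_p>1$.

Indeed, (2.1) for $f$ gives
$$
\mathcal D^1(f,h,\lambda)=p\langle r(g),h\rangle+(R(g)-\lambda)\langle\nabla N(g),h\rangle .
$$
In either case, Lemmas 5.3 and 5.4 bound the left side below by $\frac12c_2\ell\Psi(h)$. For the first case, note that $z_ih_i\ge-\tau_p(\pi_i)-o(1)$. Since $N(g)=N(f)$, estimate (5.6) gives
$$
\langle\nabla N(g),h\rangle=\sum_im_i(D^1-D^0)(f_i;h_i)=O(\Psi(h)).
$$
As $0\le R(g)-\lambda\le2c_1\ell$, the claim follows.

**Proof of Theorem 3.3.** An eigenvector has $r(g)=0$, so (5.12) proves part (i).

For part (ii), take a minimizer in (3.3) and increase $y$ slightly. This gives $\pi\in\mathcal R$ with $x^\kappa<y^\kappa+\nu^\kappa$. By (G2) some vertex $k$ has $z_k=1$ and $\pi_k=\pi+o(1)$. Let $W=W_\pi$ and $\tau=\tau_p(\pi)$. Take $t_1,t_2,t_3$ from Lemma 5.2(ii), and put
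$$
\Delta=\min\{W(t_1),W(t_3)\}-W(t_2)>0 .
$$
Choose $\zeta\le\zeta_0$ and $\varepsilon\le c_2$ small in terms of $\Delta$ and $t_1$, and take $\eta$ from Lemma 5.4. Let $g$ minimize $R$ on the compact set
$$
\mathcal K=\{g\in\mathcal S_p:\ \|g-z\|_p^p\le\eta n,\ t_1\le g_k\le t_3\}.
$$
Replacing $f_k$ by $t_2$ and standardizing gives a point of $\mathcal K$. Formula (5.11) applies to it by Theorem 3.2 and (G3). Thus
$$
n\big(R(g)-\lambda\big)\le\ell\big(W(t_2)-W(\tau)+o(1)\big). \tag{5.13}
$$
By Lemma 5.1, $\|g-z\|_p^p=o(n)$, so the first constraint in $\mathcal K$ is inactive.

Suppose $g_k\in\{t_1,t_3\}$. Apply (5.7) and Lemma 5.4. The terms with $i\ne k$ are nonnegative by Lemma 5.3, so (5.4) gives
$$
n\big(R(g)-\lambda\big)\ge\ell\big(W(t_2)+\Delta-W(\tau)-C\zeta^s-C\varepsilon-o(1)\big).
$$
This contradicts (5.13).

So $g$ is a local minimizer on $\mathcal S_p$. Standardization is continuous, so $g$ is a local minimizer of $R$. It agrees in sign with $z$ at all but $o(n)$ vertices and disagrees at $k$. Uniqueness in Theorem 3.2 gives $R(g)>\lambda$. ∎

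**Proof of Theorem 3.4.** Take $p_0=p$. For $q\in[p,2]$ let
$$
\mathcal U_q=\{g\in\mathcal S_q:\ R_q(g)\le\lambda^{(q)}+c_3\ell/n\}.
$$
Choose $c_3$ small. By Lemma 5.1 and (3.2), every $g\in\mathcal U_q$ then satisfies, up to sign, $\|g-f^{(q)}\|_\infty\le1$ and $\operatorname{sgn}(g)=z$. So (5.12) gives
$$
\min_\pm\|g\mp f^{(q)}\|_2\le C\|r(g)\|_2/\ell\le\sqrt n\,\|r(g)\|_\infty . \tag{5.14}
$$

Suppose the stage with exponent $q$ starts in $\mathcal U_q$. For the update $v$ of Algorithm 2, the right side of (2.2) equals $-2(q-1)d_{\max}\|v\|_q^q$. This is negative, so $g+v$ is nonconstant. Both $g$ and $v$ have bounded entries, so $V_q(g+v)\le Cn$. While $\|r(g)\|_\infty>\delta$, each update therefore lowers $R_q$ by at least
$$
c\,\frac\ell n\Big(\frac\delta\ell\Big)^{p/(p-1)} .
$$
The iterates stay in $\mathcal U_q$, and the stage ends after at most $C(\ell/\delta)^{p/(p-1)}$ updates. By (5.14), its output $g$ is within Euclidean distance $\sqrt n\,\delta\le n^{-3/2}$ of $\pm f^{(q)}$.

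It remains to check that the next stage, with exponent $q'$, starts in $\mathcal U_{q'}$. On vectors with bounded entries and $V\ge cn$, the quotient is $C\ell$-Lipschitz both in the exponent and in the norm $\|\cdot\|_\infty$. Since $|q-q'|\le1/(n\ell)$,
$$
R_{q'}(g)\le R_q(f^{(q)})+\frac Cn\le R_q(f^{(q')})+\frac Cn\le\lambda^{(q')}+\frac{2C}n .
$$
This is within the required bound for large $n$. The same estimate applies to the initial vector $f^{(2)}$, and induction over the $T$ stages completes the proof. ∎

### 5.5 Proofs for Section 3.4

**Proof of Theorem 3.5.** The planted partition has ratio $\lambda^\circ=\beta\ell/2+o(\ell)$. Thus $\lambda^\circ m_i=(\nu(\pi_i)+o(1))\ell$.

*The case $J_1>1$.* By (G2),
$$
a_i-b_i-\lambda^\circ m_i\ge c\ell\quad\text{for all }i. \tag{5.15}
$$
Let $S\ne\emptyset$ satisfy $m(S)\le m(S^c)$ and $\operatorname{cut}(S)\le\lambda^\circ m(S)$. Put $\theta=|S|/n$ and $\chi=\langle z,\mathbf 1_S\rangle/|S|$. By (G1),
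$$
\sum_{i\in S}(d_i-\lambda^\circ m_i)\le\mathbf 1_S^\top A\mathbf 1_S\le\ell|S|\Big(\theta\Big(\alpha-\frac{\alpha-\beta}2(1-\chi^2)\Big)+o(1)\Big).
$$
By (5.15), this forces $\theta\ge c$. Then (G3) shows that the left side is $\ell|S|(\alpha/2+o(1))$ and that $\theta\le1/2+o(1)$. Hence $\theta=1/2+o(1)$ and $\chi^2=1-o(1)$.

So $S$ differs from one community on a set $B$ of size $o(n)$. Moving the vertices of $B$ raises the cut by at least $\sum_B(a_i-b_i)-\mathbf 1_B^\top A\mathbf 1_B$, and raises the smaller mass by at most $m(B)$. Since $\mathbf 1_B^\top A\mathbf 1_B=o(\ell)|B|$, inequality (5.15) gives
$$
0\ge\operatorname{cut}(S)-\lambda^\circ m(S)\ge(c-o(1))\,\ell|B| .
$$
Therefore $B$ is empty.

*The case $J_1<1$.* With high probability the masses of the two communities differ by more than $2\max_im_i$. In the unnormalized case the difference is $|\sum z_i|$, which tends to infinity in probability. In the normalized case it is $2|e_+-e_-|/\bar d$, where $e_\pm$ count the edges inside each community. Given $z$, these are independent binomials with variance of order $n\ell$. So $e_+-e_-$ takes each value with probability $O((n\ell)^{-1/2})$, which suffices.

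As in the proof of Theorem 3.3, some point of $\mathcal R$ satisfies $x-y<\nu$. By (G2) the heavier community contains a vertex $k$ with $a_k-b_k<\lambda^\circ m_k$. Moving $k$ changes the cut by $a_k-b_k$ and raises the smaller mass by $m_k$. This strictly lowers the ratio. ∎

**Proof of Proposition 3.6.** Let $\sigma_i=(-1)^i$. With high probability, each of the four values of $(z_i,\sigma_i)$ occurs $n/4+o(n)$ times. Fix $0<\varepsilon<1$ and put $\mu=\frac12\big((1+\varepsilon)^p+(1-\varepsilon)^p\big)$. By (G1) and (G3),
$$
\frac{R_p(z+\varepsilon\sigma)}\ell=\frac{\alpha(2\varepsilon)^p}{8\mu}+2^{p-2}\beta\,\frac{1+\mu}{2\mu}+o(1).
$$
Here $\mu-1$ is of order $\varepsilon^2$, which dominates $\varepsilon^p$ because $p>2$. A small fixed $\varepsilon$ therefore gives $\lambda^{(p)}\le\lambda_*-c\ell$.

For a second eigenvector $f$ and either sign, the triangle inequality for $\mathcal E^{1/p}$ gives
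$$
c(n\ell)^{1/p}\le\mathcal E(z)^{1/p}-\mathcal E(f)^{1/p}\le C\ell^{1/p}\|f\mp z\|_p .
$$
This is the second claim. ∎
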